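\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\md}{\mathcal{D}}
\newcommand{\err}{L_{\md}^{0-1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Tight Convergence and Generalization Bounds for SGD on Over-parameterized Networks with Linearly Separable Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SGD fits linearly separable data with a two-layer Leaky ReLU network of any width, and the resulting network generalizes. However, the known upper and lower bounds for this problem disagree in their dependence on the margin $1/B$, the negative slope $\alpha$ and the learning rate $\eta$. We close the gap for optimization. We show that the worst-case number of non-zero updates on the hinge loss is $\Theta(B^2/\alpha+B^2/(\eta\alpha^2))$, and we find its exact leading constant as $B\to\infty$ for every $\alpha$ and $\eta$. For large learning rates the constant tends to $(1+\alpha)^2/(4\alpha)$, where the previous bound had $1/\alpha^2$. For such rates we also show that the worst-case test error from $n$ examples is $\Theta(B^2/(\alpha n))$, improving on $O(B^2\log n/(\alpha^2 n))$. All of the bounds, including the lower bounds, hold at every width.
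\end{abstract}

\section{Introduction}

A network with more parameters than training points typically has many ways to fit them, and some of these generalize badly. To explain why stochastic gradient descent (SGD) finds a good one, we must analyze the algorithm together with the architecture. \citet{bgms} gave such an analysis for two-layer Leaky ReLU networks on linearly separable data. They bounded the number of updates of SGD independently of the width, and deduced a bound on the test error.

The Perceptron solves the same task, so this setting lets us ask a precise question: how much is lost by training a non-linear network in place of a linear classifier? If $\alpha$ is the negative slope of the activation, the known upper bounds allow a loss of a factor $1/\alpha^2$. This is $10^4$ for the common choice $\alpha=0.01$. The known lower bound does not grow at all as $\alpha\to0$.

In this work we answer the question exactly for the number of updates. For the test error we answer it up to a constant factor when the learning rate is large. At such rates the loss is of order $1/\alpha$ in both respects, whatever the width.

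\section{Problem Formulation}
\label{sec:formulation}

We use the setting of \citet{bgms}. Inputs lie in the unit ball of $\reals^d$ and labels in $\{\pm1\}$. A set of examples is \emph{$B$-separable} if some $w^*$ with $\norm{w^*}\le B$ satisfies $y\inner{w^*,x}\ge1$ on all of them. Note that then $B\ge1$. A distribution $\md$ is $B$-separable if this holds almost surely. Given $\md$, the training set $S$ consists of $n$ independent examples from it.

Let $\sigma(z)=\max\{\alpha z,z\}$ with $0<\alpha<1$, and put $\sigma'(0)=1$. The network is
\[
N_W(x)=v\sum_{j=1}^k\Big[\sigma(\inner{w^{(j)},x})-\sigma(\inner{u^{(j)},x})\Big],\qquad v=\frac1{\sqrt{2k}},
\]
where $w^{(j)},u^{(j)}$ are the rows of $W\in\reals^{2k\times d}$. Its training loss $L_S(W)$ is the average of $\max\{1-yN_W(x),0\}$ over $S$. Its test error is $\err(W)=\mathbb{P}_{\md}(yN_W(x)\le0)$.

SGD processes one example $(x,y)$ at a time. If $yN_W(x)\ge1$ it does nothing. Otherwise it makes the \emph{non-zero update}
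\[
w^{(j)}\leftarrow w^{(j)}+\eta v\,\sigma'(\inner{w^{(j)},x})\,yx,\qquad
u^{(j)}\leftarrow u^{(j)}-\eta v\,\sigma'(\inner{u^{(j)},x})\,yx .
\]
From now on ``update'' means non-zero update. In \emph{random order}, the examples are drawn independently and uniformly from $S$. As in the main result of \citet{bgms}, we always assume that the rows of the initialization $W_0$ have norm at most $v$, and that $W_0$ is independent of the sampling. In particular $\norm{W_0}_F\le1$ and $|N_{W_0}(x)|\le\norm{x}$.

For the lower bounds we need one more definition. We call $W_0$ \emph{$\varepsilon$-small} on a set $A$ of inputs if $|\inner{w,x}|\le\varepsilon v$ for every row $w$ of $W_0$ and every $x\in A$. For $\varepsilon\ge1$ this is no restriction. If the rows are uniform on the sphere of radius $v$, the spherical cap bound shows that it holds for a fixed $A$ with probability at least $1-4k|A|e^{-d\varepsilon^2/2}$. Thus random initialization is covered in a dimension that is only logarithmic in the width.

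\section{Main Result}

Our bounds are expressed through the function
\begin{equation}
\label{eq:phi}
\Phi=\Phi(\alpha,\eta)=\max_{\alpha\le s\le1}\frac{(1+\alpha)s-\alpha+2/\eta}{s^2}
=\begin{cases}
1+\dfrac{2}{\eta\alpha^2}&\text{if }\eta\le\dfrac{4}{\alpha(1-\alpha)},\\[3mm]
\dfrac{(1+\alpha)^2}{4(\alpha-2/\eta)}&\text{otherwise.}
\end{cases}
\end{equation}
The closed form follows by maximizing a quadratic in $1/s$.

First, we show that on $B$-separable data SGD reaches a global minimum after at most
\begin{equation}
\label{eq:M}
M=\Phi B^2+\frac{2B}{\eta\alpha}\ \le\ \frac{B^2}{\alpha}+\frac{4B^2}{\eta\alpha^2}
\end{equation}
updates (Theorem \ref{thm:upper}). The constant $\Phi$ cannot be lowered for any $\alpha$, $\eta$ or width (Theorem \ref{thm:exact}). Moreover, a single training set, depending only on $B$, forces $\Omega(M)$ updates in random order for all $\alpha$, $\eta$ and widths (Theorem \ref{thm:lower}).

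Second, we show that the test error is $O(M/n)$ (Theorem \ref{thm:gen}). For $\eta\ge1/\alpha$ this is $O(B^2/(\alpha n))$. We prove a matching lower bound for $\eta\ge50/\alpha^2$, valid for every width and initialization (Theorem \ref{thm:genlower}). The table compares these results with those of \citet{bgms}, omitting absolute constants and confidence terms.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
&\citet{bgms}&This work\\
\hline
Updates, upper bound&$B^2/\alpha^2+B^2/(\eta\alpha^2)$&$B^2/\alpha+B^2/(\eta\alpha^2)$\\
Updates, lower bound&$B^2+B/\eta$&$B^2/\alpha+B^2/(\eta\alpha^2)$\\
Test error for large $\eta$, upper bound&$B^2\log n/(\alpha^2n)$&$B^2/(\alpha n)$\\
Test error for large $\eta$, lower bound&none&$B^2/(\alpha n)$\\
\hline
\end{tabular}
\end{center}

Section \ref{sec:related} reviews earlier work. Section \ref{sec:convergence} treats the number of updates, Section \ref{sec:generalization} treats the test error, and Section \ref{sec:conclusion} states what remains open. Complete proofs are in the Appendix.

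\section{Related Work}
\label{sec:related}

The closest work is \citet{bgms}, who adapted the Perceptron argument of \citet{novikoff} to networks. Our upper bound uses their two potentials and their comparison matrix. Their lower bound prescribes both the initialization and the order of the examples. In contrast, Theorem \ref{thm:lower} allows both to be random, and it matches the upper bound.

\citet{karhadkar} analyze full-batch gradient descent with small steps for the same network and loss. Their iteration bound also scales as $B^2/(\eta\alpha^2)$, and in our normalization they bound the final weight norm by $O(B/\alpha)$. The norm bound in Theorem \ref{thm:upper} is the analogue for SGD. Their upper and lower bounds on the test error concern a Gaussian mixture with flipped labels, whereas ours are over all separable distributions.

Perceptron arguments have also been used for ReLU networks with injected noise \citep{wang}, for adversarial label noise \citep{frei}, and for large steps on smooth losses \citep{cai,emmanouilidis}. \citet{sarussi} and \citet{lyu} study when the learned decision boundary is linear. \citet{ji} obtain margin-based guarantees for ReLU networks that are wide enough to stay near their initialization. These works concern other losses or algorithms. We know of no earlier result that lowers the factor $1/\alpha^2$ in our setting, or shows that any power of $1/\alpha$ is needed there.

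\citet{bousquet} showed that stable compression schemes avoid the factor $\log n$ of the classical compression bound. They and \citet{hanneke} applied this to conservative online learners. Theorem \ref{thm:gen} uses their argument, with a small addition to handle sampling with replacement. Combined with the earlier update bound, their argument gives $O(B^2/(\alpha^2n))$ for large $\eta$. Our bound is smaller by a further factor of order $\alpha$.

\section{Convergence Analysis}
\label{sec:convergence}

In Section \ref{sec:upper} we bound the number of updates. In Section \ref{sec:lower} we show that the bound is tight in two senses: in its leading constant, and uniformly in all parameters.

\subsection{Upper Bound}
\label{sec:upper}

\begin{theorem}
\label{thm:upper}
On any $B$-separable sequence of examples, SGD makes at most $M=\Phi B^2+2B/(\eta\alpha)$ updates, and all iterates satisfy $\norm{W}_F\le1+(\eta+2/\alpha)B$. In random order, it almost surely stops changing at a matrix $\widehat W$ with $L_S(\widehat W)=0$.
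\end{theorem}

The proof is in Section \ref{app:upper}. It compares the growth of $\norm{W}_F$ with the progress of $W$ along a fixed direction. The earlier analysis bounded the slopes by $1$ in the first quantity and by $\alpha$ in the second. Both quantities are in fact controlled by the same number, the average slope $s$ over all neurons and updates. Optimizing over $s$ gives (\ref{eq:phi}). This step is the one familiar from the proof of the Kantorovich inequality.

The maximum of $((1+\alpha)s-\alpha)/s^2$ on $[\alpha,1]$ is $(1+\alpha)^2/(4\alpha)$, so
\[
\max\Big\{\frac{(1+\alpha)^2}{4\alpha},\frac2{\eta\alpha^2}\Big\}\le\Phi\le\frac{(1+\alpha)^2}{4\alpha}+\frac2{\eta\alpha^2}.
\]
This gives the inequality in (\ref{eq:M}). The bound of \citet{bgms} exceeds $(1+2/\eta)B^2/\alpha^2+2B/(\eta\alpha)$, so $M$ is smaller for all parameters. For $\alpha=0.01$ and $\eta\to\infty$, the coefficient of $B^2$ drops from $10^4$ to about $25.5$. For $\eta\le1$ the gain is only a constant factor, and the next section shows that no more is possible.

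\subsection{Lower Bound}
\label{sec:lower}

We begin with the leading constant.

\begin{theorem}
\label{thm:exact}
Fix $\alpha$, $\eta$ and $0<\phi<\Phi(\alpha,\eta)$. There are $d_0$ and $\varepsilon>0$ such that, for all sufficiently large $B$ and all $d\ge d_0$, there is a $B$-separable sequence in $\reals^d$ with the following property. For every $k$ and every $W_0$ that is $\varepsilon$-small on the sequence, SGD makes at least $\phi B^2$ updates on it.
\end{theorem}

Thus the worst-case number of updates is $(\Phi+o(1))B^2$ as $B\to\infty$, at every width. In the proof (Section \ref{app:exact}), a bounded number of updates gives all $2k$ neurons a large common component. A slight tilt of an input along this component then makes all slopes $1$ or all slopes $\alpha$, as we wish. With this freedom the inequalities in the proof of Theorem \ref{thm:upper} become nearly tight together.

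Theorem \ref{thm:exact} is asymptotic and prescribes the order of the examples. The next result has neither limitation.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $B\ge110$, $m=\lfloor(B/110)^2\rfloor$ and $d\ge3m$. There is a $B$-separable set $S$ of $3m$ examples in $\reals^d$ such that, for all $\alpha,\eta,k$ and every $W_0$ that is $(\alpha\eta/100)$-small on $S$, SGD in random order makes at least
\[
c\Big(\frac{B^2}{\alpha}+\frac{B^2}{\eta\alpha^2}\Big)
\]
updates with probability at least $1-e^{-cB^2}$.
\end{theorem}

The set consists of orthogonal copies of three points in $\reals^3$. With constant probability, the first three steps in a copy put every neuron on the side of slope $\alpha$ of all three points. The subsequent drift pushes half of the neurons back toward the side of slope $1$ of one point. However, the label of that point is such that its updates send them back again. The network therefore stays in a region where its output changes by $O(\eta\alpha^2)$ per step on average. The details are in Section \ref{app:lower}.

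\section{Generalization}
\label{sec:generalization}

In this section SGD runs in random order, and $\widehat W$ is the global minimum given by Theorem \ref{thm:upper}. Probabilities are over the training set and the order.

\subsection{Compression Bound}

The output is determined by the at most $M$ examples that cause updates. Under a suitable coupling of the orders, deleting any of the other examples leaves it unchanged. This is stability in the sense of \citet{bousquet}, and it yields the following (Section \ref{app:gen}).

\begin{theorem}
\label{thm:gen}
If $\md$ is $B$-separable, then with probability at least $1-\delta$,
\[
\err(\widehat W)\le\frac{6M+4\ln(1/\delta)}{n}.
\]
In particular, if $\eta\ge1/\alpha$ then $\mathbb{E}\,\err(\widehat W)\le34B^2/(\alpha n)$.
\end{theorem}

\begin{remark}
\label{rem:eta}
By Theorem \ref{thm:lower}, a bound that counts updates must diverge as $\eta\to0$. The test error need not deteriorate in this way. For every $\eta>0$ and $n\ge2$, with probability at least $1-\delta$,
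\[
\err(\widehat W)=O\Big(\frac{B^2\log^3n}{\alpha^2n}+\frac{\log(1/\delta)}n\Big).
\]
This is a routine consequence of the norm bound in Theorem \ref{thm:upper} and a result of \citet{srebro}. We derive it in Section \ref{app:eta}.
\end{remark}

\subsection{Lower Bound}

The Perceptron has expected test error $O(B^2/n)$. A large number of updates does not by itself imply a large test error, so one might hope to remove the factor $1/\alpha$ from Theorem \ref{thm:gen}. This is impossible.

\begin{theorem}
\label{thm:genlower}
There is an absolute constant $c>0$ with the following property. For all $B\ge16$, $0<\alpha<1$ and $n,d\ge B^2/\alpha$, there is a $B$-separable distribution such that, for every $k$, every $W_0$ and every $\eta\ge50/\alpha^2$,
\[
\mathbb{E}\,\err(\widehat W)\ge\frac{cB^2}{\alpha n}.
\]
\end{theorem}

The distribution has order $B^2$ orthogonal blocks. Each contains order $1/\alpha$ rare positive points, which have a shared direction and one private direction each. It also contains a negative point that takes order $1/\alpha$ updates to correct. These updates cancel all progress along the shared direction. SGD therefore fits the rare points of $S$ through their private directions and misclassifies the others. The proof is in Section \ref{app:genlower}.

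\section{Conclusion}
\label{sec:conclusion}

We determined the worst-case number of updates of SGD for two-layer Leaky ReLU networks on linearly separable data, including its leading constant. Since $\Phi$ decreases in $\eta$, large learning rates are optimal for this worst case. For $\eta\ge50/\alpha^2$, both the number of updates and the test error exceed the guarantees of the Perceptron by a factor of order exactly $1/\alpha$, at every width.

We have not determined how the test error depends on $\alpha$ for smaller learning rates. In particular, we do not know whether the factor $1/\alpha^2$ in Remark \ref{rem:eta} is necessary. Also, the absolute constants in Theorems \ref{thm:lower} and \ref{thm:genlower} are very small, and we made no attempt to optimize them.

\appendix
\section{Appendix}

\subsection{Missing Proofs for Section \ref{sec:convergence}}

\subsubsection{Proof of Theorem \ref{thm:upper}}
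\label{app:upper}

Consider the first $T\ge1$ updates and write them as $W_t=W_{t-1}+\eta Z_t$. The rows of $Z_t$ are $\pm vp\,y_tx_t$, where $p\in\{\alpha,1\}$ is the slope of the corresponding neuron. Let $s_t$ be the mean of these $2k$ slopes. Let $W^*$ have $k$ rows $vw^*$ followed by $k$ rows $-vw^*$, so that $\norm{W^*}_F\le B$. Since $\sigma(z)=\sigma'(z)z$ and $p^2=(1+\alpha)p-\alpha$, we have
\[
\inner{Z_t,W_{t-1}}=y_tN_{W_{t-1}}(x_t)<1,\qquad
\norm{Z_t}_F^2\le(1+\alpha)s_t-\alpha,\qquad
\inner{Z_t,W^*}\ge s_t .
\]
Put $s=\frac1T\sum_ts_t\in[\alpha,1]$, $R=\norm{W_0}_F\le1$ and $X=\eta sT/B$. The third inequality and Cauchy--Schwarz give
\begin{equation}
\label{eq:X}
X\le\norm{W_T-W_0}_F\le\norm{W_T}_F+R.
\end{equation}
The first two give
\begin{equation}
\label{eq:norm}
\norm{W_T}_F^2-R^2\le\eta^2T\big((1+\alpha)s-\alpha+2/\eta\big)\le\eta^2s^2T\,\Phi .
\end{equation}
We claim that $X^2-2RX\le\eta^2s^2T\Phi$. If $X<R$, the left side is negative. Otherwise $(X-R)^2\le\norm{W_T}_F^2$ by (\ref{eq:X}), and (\ref{eq:norm}) applies. Dividing the claim by $\eta^2s^2T/B^2$ yields
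\[
T\le\Phi B^2+\frac{2RB}{\eta s}\le M .
\]

Next, $(1+\alpha)s-\alpha\le s$ and $1\le s/\alpha$. So (\ref{eq:norm}) and (\ref{eq:X}) give
\[
\norm{W_T}_F^2-R^2\le(\eta+2/\alpha)BX\le(\eta+2/\alpha)B\,(\norm{W_T}_F+R),
\]
which implies the norm bound. Finally, in random order every example is almost surely drawn after the last update, so the final loss is zero. \qed

\subsubsection{Conventions for the Lower Bounds}

To avoid fractions, we fix a scale $\lambda$ and let a vector $x$ of norm at most $\lambda$ stand for the input $x/\lambda$. Put $w_j=\lambda w^{(j)}/(\eta v)$, $u_j=\lambda u^{(j)}/(\eta v)$ and
\[
f(x)=\frac1k\sum_{j=1}^k\big[\sigma(\inner{w_j,x})-\sigma(\inner{u_j,x})\big],\qquad\theta=\frac{2\lambda^2}\eta .
\]
Then $N_W(x/\lambda)=f(x)/\theta$. An example $(x,y)$ causes an update exactly when $yf(x)<\theta$, and the update is
\[
w_j\leftarrow w_j+\sigma'(\inner{w_j,x})\,yx,\qquad u_j\leftarrow u_j-\sigma'(\inner{u_j,x})\,yx .
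\]
We call $\inner{w_j,x}$ and $\inner{u_j,x}$ the \emph{pre-activations} on $x$. If $W_0$ is $\varepsilon$-small, they are initially at most $\lambda^2\varepsilon/\eta$ in absolute value.

If the examples are divided into mutually orthogonal \emph{blocks}, an update in one block does not change the pre-activations on another. Each block therefore evolves according to its own subsequence of draws. In random order, given $S$, these subsequences are independent, and each consists of independent uniform draws from its block.

Two of the constructions use $\lambda=5$ and the following vectors. For $\kappa,\beta\in[0,1/2]$, let $b_1,b_2,b_3,b_4,g,r\in\reals^6$ have the Gram matrix
\begin{equation}
\label{eq:gram}
\begin{pmatrix}
10&1&0&-2&0&0\\
1&10&1&-3&1&0\\
0&1&10&3&1&0\\
-2&-3&3&10&\kappa&\beta\\
0&1&1&\kappa&10&0\\
0&0&0&\beta&0&10
\end{pmatrix}.
\end{equation}
By Gershgorin's theorem its eigenvalues are at least $1$. Hence these vectors exist, and for each $a\in\reals^6$ there is a vector of norm at most $\norm a$ whose inner products with them are the entries of $a$. We give $b_1,b_2,b_3,b_4$ the labels $-1,+1,-1,+1$.

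\begin{lemma}
\label{lem:gate}
Suppose the initial pre-activations on $b_1,\dots,b_4$ are at most $\alpha/2$ in absolute value, and the first four draws in their block are $b_1,b_2,b_3,b_4$. Then these draws change $w_j$ and $u_j$ by
\[
\Delta w_j=-p_jb_1+\alpha b_2-b_3+\alpha b_4,\qquad\Delta u_j=q_jb_1-b_2+\alpha b_3-b_4,
\]
for some $p_j,q_j\in\{\alpha,1\}$.
\end{lemma}

\begin{proof}
The first draw is an update because $|N_{W_0}(b_1/5)|<1$. Let $p_j,q_j$ be its slopes. At the next three draws, the pre-activations of $(w_j,u_j)$ on the drawn point are successively
\[
(-p_j,\ q_j),\qquad(\alpha,\ -1),\qquad(2p_j-3\alpha-3,\ 3+3\alpha-2q_j),
\]
up to errors of at most $\alpha/2$. Their signs are $(-,+)$, $(+,-)$ and $(-,+)$. Each of the three points is therefore misclassified when drawn, and the slopes are as stated.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:exact}}
\label{app:exact}

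We first solve a linear problem in which the slopes may be chosen freely.

\begin{lemma}
\label{lem:linear}
Fix $\alpha,\eta$ and $0<\phi'<\Phi$. For all sufficiently large $A$ and $T=\lfloor\phi'A^2\rfloor$, there are $s_1,\dots,s_T\in\{\alpha,1\}$ and unit vectors $e,z_1,\dots,z_T\in\reals^3$ such that, with $h_t=\sum_{i\le t}s_iz_i$,
\[
\inner{z_t,e}=1/A\qquad\text{and}\qquad s_t\inner{h_{t-1},z_t}\in\{0,1/\eta\}\qquad(1\le t\le T).
\]
\end{lemma}

\begin{proof}
Let $s$ attain the maximum in (\ref{eq:phi}), and write $\Sigma_t=\sum_{i\le t}s_i$. Choose $s_t=1$ if $\Sigma_{t-1}<s(t-1)$, and $s_t=\alpha$ otherwise. Then $|\Sigma_t-st|\le1$ for all $t$. Put $C=1/(\eta\alpha)+\Phi$ and $t_0=\lceil(4C^2+1)/\alpha^2\rceil$. Let $a_t=0$ for $t\le t_0$ and $a_t=1/\eta$ for $t>t_0$.

Fix $e$. We choose the $z_t$ in turn so that $\inner{z_t,e}=1/A$ and $s_t\inner{h_{t-1},z_t}=a_t$. Let $h_t^\perp$ be the component of $h_t$ in the plane $e^\perp$. We have $\inner{h_t,e}=\Sigma_t/A$. The component of $z_{t+1}$ in the plane may be any vector of length $\sqrt{1-A^{-2}}\ge1/2$. So $z_{t+1}$ exists provided that
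\begin{equation}
\label{eq:feasible}
\norm{h_t^\perp}\ge2\,\big|a_{t+1}/s_{t+1}-\Sigma_t/A^2\big|.
\end{equation}
For $t=0$ both sides vanish. For $1\le t<T$ the right side is at most $2C$, and
\[
\norm{h_t^\perp}^2=\sum_{i\le t}(s_i^2+2a_i)-\Sigma_t^2/A^2 .
\]
Using $s_i^2=(1+\alpha)s_i-\alpha$, the sum is at least $\Phi s^2t-2-2t_0/\eta$. Also $\Sigma_t^2/A^2\le(st+1)^2/A^2\le\phi's^2t+2\Phi+1$. Together with $\alpha\le s_i\le1$, this gives the two bounds
\[
\norm{h_t^\perp}^2\ge(\Phi-\phi')s^2t-3-2t_0/\eta-2\Phi,\qquad
\norm{h_t^\perp}^2\ge\alpha^2t-t^2/A^2 .
\]
The first is at least $4C^2$ for $t\ge t_1$, where $t_1\ge t_0$ does not depend on $A$. The second is at least $4C^2$ for $t_0\le t\le t_1$ once $A\ge t_1$. For $1\le t<t_0$, the right side of (\ref{eq:feasible}) is at most $2t_0/A^2$, and the second bound suffices for large $A$. Thus (\ref{eq:feasible}) holds for all $t<T$.
\end{proof}

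We now prove the theorem. Choose $\phi'<\Phi$ and $\gamma\in(0,1)$ so that $\rho=\sqrt{1-\gamma^2}$ satisfies $\rho^2\phi'>\phi$. Take $\lambda=5$ and $\varepsilon=\min\{\gamma^2/2,\alpha\eta/50\}$. Initial pre-activations are then at most $25\varepsilon/\eta\le\alpha/2$ in absolute value. Choose $m$ so large that $\Gamma=(1-\alpha)\sqrt{m/10}$ satisfies
\begin{equation}
\label{eq:deep}
5\gamma\Gamma>25\Big(\frac1{\eta\alpha}+1\Big)+1 .
\end{equation}
Take $m$ orthogonal copies of the vectors (\ref{eq:gram}) with $\kappa=\beta=0$. The sequence starts with $b_1,b_2,b_3,b_4$ from each copy. Let $\bar g$ be the unit vector along the sum of the $m$ copies of $g$. In Lemma \ref{lem:gate} we have $\inner{\Delta w_j,g}=\inner{\Delta u_j,g}=-(1-\alpha)$. So this initial segment moves every $w_j$ and every $u_j$ by exactly $-\Gamma$ along $\bar g$.

Apply Lemma \ref{lem:linear} with $A=\rho\sqrt{B^2-100m}$ in three further dimensions, so that $d_0=6m+3$. Let $\omega_t=1$ if $s_t=\alpha$ and $\omega_t=-1$ if $s_t=1$. Put $\pi_t=\gamma\sum_{i\le t}s_iy_i\omega_i$, where the labels $y_t$ are chosen in turn so that $y_t\omega_t\pi_{t-1}\le0$. Then $|\pi_t|\le\gamma$ for all $t$. The sequence continues with the examples $(x_t,y_t)$, where
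\[
x_t=5(y_t\rho z_t+\omega_t\gamma\bar g),\qquad\norm{x_t}=5 .
\]

We claim that each $x_t$ causes an update in which all slopes equal $s_t$. Assume this for the earlier ones. They have added $5(\rho h_{t-1}+\pi_{t-1}\bar g)$ to each $w_j$ and subtracted it from each $u_j$. Hence, up to errors of at most $25\varepsilon/\eta$,
\[
\inner{w_j,x_t}=-5\omega_t\gamma\Gamma+y_t\psi_t,\qquad
\inner{u_j,x_t}=-5\omega_t\gamma\Gamma-y_t\psi_t,
\]
where $\psi_t=25(\rho^2\inner{h_{t-1},z_t}+y_t\omega_t\gamma\pi_{t-1})$. By (\ref{eq:deep}) all of these have sign $-\omega_t$, so all slopes are $s_t$. Therefore
\[
y_tf(x_t)\le2s_t\psi_t+50\varepsilon/\eta\le50(\rho^2+\varepsilon)/\eta<\theta,
\]
which proves the claim. The number of updates is at least $\lfloor\phi'A^2\rfloor\ge\phi B^2$ for large $B$.

It remains to check separability. In each copy there is a vector of norm at most $10$ that is orthogonal to $g$ and has margin $1$ on the four inputs $b_i/5$. Let $w^*$ be the sum of these vectors and $(A/\rho)e$. It has margin $1$ on the whole sequence, and $\norm{w^*}^2\le100m+A^2/\rho^2=B^2$. \qed

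\subsubsection{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

Take $\lambda=7$, so that $\theta=98/\eta$ and initial pre-activations are at most $\alpha/2$ in absolute value. Let $S$ consist of $m$ orthogonal copies of
\[
x_1=(1,0,0),\quad x_2=(1,2,1),\quad x_3=(6,1,0),\qquad(y_1,y_2,y_3)=(-1,-1,+1).
\]
The vector $7(-1,7,-14)$ has margin $1$ on the inputs $x_i/7$ and norm below $110$. So $S$ is $B$-separable. The columns of the Gram matrix of a block are
\[
G_1=(1,1,6),\qquad G_2=(1,6,8),\qquad G_3=(6,8,37).
\]
Fix a block and let $U$ be the total number of updates in it. Let $\xi\in\reals^3$ denote the pre-activations of an arbitrary $w_j$ on $x_1,x_2,x_3$, and let $\zeta$ denote those of an arbitrary $u_j$. Statements about $\xi$ and $\zeta$ refer to all $j$. An update on $x_i$ adds $y_i\sigma'(\xi_i)G_i$ to $\xi$ and subtracts $y_i\sigma'(\zeta_i)G_i$ from $\zeta$.

Let $\nu_i(t)$ count the occurrences of $x_i$ among the $t$ draws of the block that follow its first three. By the strong law of large numbers, there is an absolute constant $C_0\ge1$ such that, with probability at least $1/2$,
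\begin{equation}
\label{eq:balanced}
|\nu_i(t)-t/3|\le E(t):=t/1000+C_0\qquad\text{for all }i\text{ and }t .
\end{equation}
Call the block \emph{good} if its first three draws are $x_1,x_3,x_1$ and (\ref{eq:balanced}) holds. Blocks are good independently, each with probability at least $1/54$. By the Chernoff bound, at least $m/108$ are good with probability at least $1-e^{-m/432}$. It therefore suffices to show that $U=\Omega(1/\alpha+1/(\eta\alpha^2))$ in a good block.

Put $t_*=6(41+151C_0)$ and $\alpha_0=1/(50t_*)<1/100$. The output on $x_1/7$ starts in $[-1/7,1/7]$, ends at or below $-1$, and changes by at most $\eta$ per update. So $U\ge\max\{1,6/(7\eta)\}$, which suffices if $\alpha>\alpha_0$. From now on assume that $\alpha\le\alpha_0$ and that the block is good.

\paragraph{The first three draws.}
Let $\xi^0,\zeta^0$ be the initial values. The first draw is an update and gives $\xi=\xi^0-pG_1$ and $\zeta=\zeta^0+qG_1$, where $p,q\in\{\alpha,1\}$ depend on the neuron. Now $\xi_3<0<\zeta_3$, so $x_3$ is misclassified, and the second draw gives
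\[
\xi=\xi^0-pG_1+\alpha G_3,\qquad\zeta=\zeta^0+qG_1-G_3 .
\]
Now $\xi_1\ge-1$ and $\zeta_1\le-4$, so $x_1$ is misclassified. Moreover, $\xi_1=\xi_1^0-p+6\alpha$ is positive if $p=\alpha$ and negative if $p=1$. The third update thus uses the slope $1+\alpha-p$ for $\xi$. Counting time from this point, we have
\[
\xi(0)=\xi^0+(-1+5\alpha,\,-1+7\alpha,\,-6+31\alpha),\qquad\zeta(0)=\zeta^0+(q+\alpha)G_1-G_3 .
\]
All entries of $\xi(0)$ are at most $-0.9$, and $\xi_1(0)\ge-1$. All entries of $\zeta(0)$ lie in $[-37,-4.9]$.

\paragraph{The term $1/\alpha$.}
While all entries are negative, an update changes each by at most $37\alpha$. After at most $1/(50\alpha)$ further updates, all entries are therefore still negative, and $\xi_1\ge-1.8>-4.1\ge\zeta_1$. So $x_1$ is still misclassified. Since SGD ends at zero loss,
\begin{equation}
\label{eq:U1}
U\ge1/(50\alpha).
\end{equation}

\paragraph{The term $1/(\eta\alpha^2)$.}
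Suppose the $t$ draws after time $0$ are all updates. We show by induction on $t$ that $\xi_2(t)$, $\xi_3(t)$ and all entries of $\zeta(t)$ are negative. For $t\le t_*$ this was shown in the previous paragraph, since $t_*\le1/(50\alpha)$.

By the induction hypothesis, all slopes used since time $0$ are $\alpha$, except possibly those of the $w_j$ on $x_1$. Thus $\zeta(t)=\zeta(0)+\alpha(\nu_1G_1+\nu_2G_2-\nu_3G_3)$. Since $G_3-G_1-G_2=(4,1,23)$, inequality (\ref{eq:balanced}) gives
\[
\zeta_i(t)\le-4.9-\alpha t/3+51\alpha E(t)\le-4.9+51\alpha C_0<0 .
\]
The quantities $\ell_2=\xi_2-\xi_1$ and $\ell_3=\xi_3-6\xi_1$ are unchanged by updates on $x_1$, whatever the slope. We have $\ell_2(0)\in[\alpha,3\alpha]$, $\ell_3(0)\le5\alpha$, and
\[
\ell_2(t)=\ell_2(0)+\alpha(2\nu_3-5\nu_2),\qquad\ell_3(t)=\ell_3(0)+\alpha(\nu_3-2\nu_2).
\]
So both are at most $\alpha(5-t/3+7E(t))$.

Next we bound $\xi_1(t)$ from above. If it is non-negative, let $t'\le t$ be the last time at which $\xi_1$ passed from negative to non-negative. Then $\xi_1(t')\le6\alpha$. Between $t'$ and $t$, each draw of $x_3$ adds $6\alpha$ to $\xi_1$, each draw of $x_1$ subtracts $1\ge6\alpha$, and draws of $x_2$ decrease it. By (\ref{eq:balanced}), the draws of $x_3$ in this interval outnumber those of $x_1$ by at most $4E(t)$. So in all cases $\xi_1(t)\le6\alpha(1+4E(t))$. It follows that, for $t>t_*$,
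\[
\max\{\xi_2(t),\xi_3(t)\}\le\alpha\big(41-t/3+151E(t)\big)\le\alpha(41+151C_0-t/6)<0 .
\]
This completes the induction.

We now check that the next draw is also an update. A step of slope $1$ leaves $\xi_1\ge-1$, and any other step lowers $\xi_1$ by at most $\alpha$. Hence $\xi_1(t)\ge-1-\alpha t$ and $\xi_2(t)=\xi_1(t)+\ell_2(t)\ge-1-6\alpha t$. Also $\zeta_3(t)\ge-37(1+\alpha t)$. Using $\sigma(z)\ge\alpha z$ and the signs just established, we get
\[
y_if(x_i)\le37\alpha(1+\alpha t)\qquad(i=1,2,3).
\]
Draw $t+1$ is an update as long as this is below $98/\eta$. Therefore $U\ge2/(\eta\alpha^2)-1/\alpha$. Adding $100$ times (\ref{eq:U1}) gives $101\,U\ge1/\alpha+2/(\eta\alpha^2)$. \qed

\subsection{Missing Proofs for Section \ref{sec:generalization}}

\subsubsection{Proof of Theorem \ref{thm:gen}}
\label{app:gen}

Condition on $W_0$. Attach to each index $i\le n$ an independent Poisson clock of rate $1$, and present example $i$ whenever its clock rings. This generates the random order. For a non-empty set $I$ of indices, let $W_I$ be the final iterate when only the clocks in $I$ are used. If $I$ contains every index that causes an update in the full run, then the two runs make the same updates, and $W_I=\widehat W$.

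The rest is the argument of \citet{bousquet}. Let $m=\lfloor M\rfloor\ge1$. We may assume $n\ge2m$, as otherwise the bound exceeds $1$. Split the indices into $2m$ fixed groups, each of size at least $\lfloor n/(2m)\rfloor\ge n/(4m)$. If $I$ is a union of $m$ groups, then $W_I$ is independent of the examples outside $I$, of which there are at least $n/4$. The probability that $\err(W_I)>\epsilon$ while $W_I$ classifies all of them correctly is thus at most $e^{-\epsilon n/4}$.

By Theorem \ref{thm:upper}, $\widehat W$ classifies all of $S$ correctly and equals $W_I$ for some such $I$. There are at most $4^m$ choices of $I$, so
\[
\mathbb{P}\big(\err(\widehat W)>\epsilon\big)\le4^me^{-\epsilon n/4}.
\]
Since $4\ln4<6$, the first claim follows. Integrating the tail gives $\mathbb{E}\,\err(\widehat W)\le(6M+4)/n$. For $\eta\ge1/\alpha$ we have $M\le5B^2/\alpha$ by (\ref{eq:M}), which gives the second claim. \qed

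\subsubsection{Proof of Remark \ref{rem:eta}}
\label{app:eta}

For $\eta\ge1/\alpha$ the claim follows from Theorem \ref{thm:gen}. Otherwise $\norm{\widehat W}_F\le4B/\alpha$ by Theorem \ref{thm:upper}. Let $\mathcal H=\{N_W:\norm W_F\le4B/\alpha\}$, and let $\mathcal R_n=\sup_{x_1,\dots,x_n}\mathbb{E}\sup_{h\in\mathcal H}\frac1n|\sum_i\epsilon_ih(x_i)|$, where the $\epsilon_i$ are independent random signs. The sum of the row norms of $W$ is at most $\norm W_F/v$. By homogeneity of $\sigma$ and the contraction inequality \citep[Theorem 4.12]{ledoux},
\[
\mathcal R_n\le\frac{4B}\alpha\cdot\frac2n\sup_{x_1,\dots,x_n}\mathbb{E}\Big\|\sum_i\epsilon_ix_i\Big\|\le\frac{8B}{\alpha\sqrt n}.
\]
Theorem 1 of \citet{srebro} gives the following for a $[0,1]$-valued loss with $H$-Lipschitz derivative. With probability at least $1-\delta$, every $h\in\mathcal H$ with zero empirical loss has expected loss $O(H\mathcal R_n^2\log^3n+\log(1/\delta)/n)$. Apply this to the function of $z=yh(x)$ that equals $1$ for $z\le0$, equals $(1+\cos\pi z)/2$ on $[0,1]$, and vanishes for $z\ge1$. It has $H=\pi^2/2$, dominates the $0$-$1$ loss, and is zero on $S$ at $\widehat W$. \qed

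\subsubsection{Proof of Theorem \ref{thm:genlower}}
\label{app:genlower}

Take $\lambda=5$. Then $\theta=50/\eta\le\alpha^2$, and for every $W_0$ the initial pre-activations are at most $25/\eta\le\alpha/2$ in absolute value. We use $m=\lfloor(B^2-1)/225\rfloor\ge1$ orthogonal blocks, each separable by a vector of norm at most $15$. All remaining probability goes to one positive unit input orthogonal to the blocks. The distribution is then $B$-separable. Put $K=\lfloor1/(2000\alpha)\rfloor$. Since $n\ge256$, we have $(1-2/n)^{n-1}\ge1/10$.

Suppose first that $K<64$, so that $\alpha$ is bounded below by an absolute constant. Let each block consist of $b_1$ and $b_2$ from (\ref{eq:gram}), each with probability $1/n$. With probability $(1-2/n)^{n-1}$, the sample contains $b_1$ once and does not contain $b_2$. There is then at least one update on $b_1$. Each such update lowers $\inner{w_j,b_2}$ and raises $\inner{u_j,b_2}$ by at least $\alpha$, so $b_2$ ends up misclassified. The expected error is at least $m/(10n)$, which suffices. From now on $K\ge64$.

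\paragraph{The distribution.}
In each block take the vectors (\ref{eq:gram}) with
\[
\kappa=\frac{10\alpha}{1+\alpha},\qquad\beta=\frac{20\alpha(10K-1)}{1+\alpha}\le\frac1{10}.
\]
Add vectors $e_1,\dots,e_K$ of squared norm $10$, orthogonal to these and to each other. The block contains:
\begin{itemize}
\item the four points $b_l$, each with probability $K/n$;
\item the point $x_0=g+r$, with label $-1$ and probability $1/n$;
\item the points $x_i=g+e_i$ for $1\le i\le K$, each with label $+1$ and probability $1/n$.
\end{itemize}
All have squared norm at most $20$. The total probability is $m(5K+1)/n\le1$, and the dimension used is $m(K+6)+1\le d$. Take the vector in the span of $b_1,\dots,b_4,g,r$ whose inner products with them are $(-1,1,-1,1,1,-2)$. Its norm is at most $3$, and five times this vector separates the inputs of the block with margin $1$.

\paragraph{The dynamics in a block.}
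Suppose the first four draws in the block are $b_1,b_2,b_3,b_4$. By Lemma \ref{lem:gate}, all pre-activations on $x_0,\dots,x_K$ are then at most $-1/2$, and
\[
\Delta w_j-\Delta u_j=-(p_j+q_j)b_1+(1+\alpha)(b_2-b_3+b_4).
\]
By (\ref{eq:gram}), the inner products of this vector with $g$ and $r$ are $10\alpha$ and $20\alpha(10K-1)$. Its inner product with each $b_l$, multiplied by the label of $b_l$, is at least $1$.

Let $D$ and $\nu_i$ count the later updates on $x_0$ and on $x_i$, and put $\tau=D-\sum_{i=1}^K\nu_i$. We claim that from now on all pre-activations on $x_0,\dots,x_K$ stay negative and no $b_l$ causes an update. As long as this holds, $w_j-u_j$ has changed by a further $2\alpha(-\tau g-Dr+\sum_i\nu_ie_i)$. Hence, up to errors of at most $\alpha^2$ from the initialization,
\[
f(x_i)=20\alpha^2\big(\nu_i-\tau+\tfrac12\big)\quad(i\ge1),\qquad
-f(x_0)=20\alpha^2\big(D+\tau-10K+\tfrac12\big).
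\]
Since $0<\theta\le\alpha^2$, we obtain two rules.
\begin{enumerate}
\item[(a)] For $i\ge1$, a draw of $x_i$ causes an update exactly when $\nu_i<\tau$. Whenever $\nu_i<\tau$, the point $x_i$ is misclassified.
\item[(b)] A draw of $x_0$ causes an update exactly when $D+\tau<10K$.
\end{enumerate}
The rules imply $0\le\tau\le D\le10K$, so they allow at most $20K$ updates. Each changes a pre-activation on a point of the block by at most $20\alpha$, for a total of at most $400K\alpha\le1/5$. The pre-activations on $x_0,\dots,x_K$ therefore remain negative. For each $b_l$, with label $y$, we also keep $y\inner{w_j-u_j,b_l}\ge1-2/5-\alpha\ge1/2$. As $\sigma'\ge\alpha$, this gives $yf(b_l)\ge\alpha/2\ge\theta$. By induction over the draws, the claim and both rules hold forever.

\paragraph{Memorization.}
Suppose in addition that $x_0$ occurs exactly once in $S$. Call a point $x_i\in S$ with $i\ge1$ \emph{fresh} while $\nu_i=0$. By (a), only an update on a fresh point can lower $\tau$ from $1$ to $0$. By (b) and $\tau\le D$, each of the first $5K$ draws of $x_0$ is an update, and it leaves $\tau\ge1$.

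Suppose a fresh point exists after one of these draws. With conditional probability at least $1/2$, a fresh point is drawn before $x_0$ is drawn again. The first such point is updated and ceases to be fresh. There are at most $K$ fresh points, and a binomial variable with parameters $(4K,1/2)$ is at least $K$ with probability at least $1/2$. So with probability at least $1/2$, none is left at draw number $4K+1$ of $x_0$. After that draw $\tau\ge1$ forever. By (a), $\widehat W$ then misclassifies every $x_i\notin S$.

\paragraph{The probability of these events.}
Fix a block and an index $1\le i\le K$. With probability $(1-2/n)^{n-1}\ge1/10$, the sample contains $x_0$ exactly once and does not contain $x_i$. Condition on this event. The number of copies of each $b_l$ is binomial with mean at least $K$. By Chebyshev's inequality, it is below $K/2$ with probability at most $4/K\le1/16$. The number of examples in the block has mean at most $6K$. By Markov's inequality, it exceeds $24K$ with probability at most $1/4$.

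Thus, with conditional probability at least $1/2$, each $b_l$ makes up at least $1/48$ of the examples in the block. The first four draws in the block are then $b_1,b_2,b_3,b_4$ with probability at least $48^{-4}$. Altogether, $\widehat W$ misclassifies $x_i$ with probability at least $c_1=48^{-4}/40$. Summing over the blocks and over $i$ gives
\[
\mathbb{E}\,\err(\widehat W)\ge\frac{c_1mK}n\ge\frac{cB^2}{\alpha n}
\]
for an absolute constant $c>0$. \qed

\end{document}
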